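# The Limits of Fast Rates in Multi-view Learning: An Isoperimetric Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent information-theoretic analysis of multi-view learning asserts that a model interpolating $n$ samples with $m$ views each has risk of order $1/(nm)$, as if all views were independent. We determine how far this rate extends when the views are generated by an arbitrary map from Gaussian nuisance vectors with correlation $\rho$, in any dimension. For polynomially many views, we find the minimax risks of reconstruction and classification up to constant factors. A class of $M$ classifiers is learned at rate $\log M/(nm)$ up to $m=(n/\log M)^{(1-\rho)/\rho}$. For any larger power, the worst-case risk of every learner is polynomially larger. A linear autoencoder with $r$ latent dimensions keeps the rate $r/(nm)$ up to $m=n^{(1-\rho)/\rho}$, however large $r$ is. It can therefore be learned from $O(r^\rho)$ samples and $O(r)$ views in total. The main tool is an extension of Borell's noise stability theorem from sets to the rank function of an arbitrary matroid.

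## 1 Introduction

Multi-view data arise when one object is recorded by several sensors or augmented several times. A further view is often much cheaper than a further object, so it matters how much generalization a view provides. Wen et al. (2025) bound the generalization error through the common and unique components $C,U^{(j)}$ extracted from the views $X^{(j)}$ by an encoder $\phi$. Their strongest result, in Section 4.4, states that an interpolating classifier satisfies, with high probability,

$$
\overline{\mathrm{gen}}_{cls}\ \lesssim\ \frac{\sum_{j=1}^m I(X^{(j)};C,U^{(j)}\mid Y)+H_{1-\lambda}(\phi)+\widetilde O(1)}{nm}. \tag{1}
$$

Their proofs generate the views from the label and from independent nuisance variables. Views of one object, however, also share nuisance factors such as pose and lighting. Identical views clearly give no gain. We ask what happens between these extremes.

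We keep their generative model and give its nuisance variables correlation $\rho$. The answer, summarized in Table 1, is governed by one explicit function $\varepsilon$, a quantile of the minimum of $m$ correlated Gaussians. Our contributions are the following.

- We determine the minimax risk of linear multi-view reconstruction. The rate for independent views survives constant correlation, even with far fewer samples than latent dimensions.
- We prove a dimension-free lower bound on the expected rank of correlated views in any matroid. Its rank-one case is the multi-view form of Borell's theorem.
- We determine the minimax risk of multi-view classification and give the sharp replacement for (1). For every $\rho>0$, the bound (1) fails once $m$ is a large enough power of $n$, and we identify that power.

**Table 1.** Minimax risks with polynomially many views.

| Learning task | Risk, up to constants | Rate for independent views | Range in which that rate holds |
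|---|---|---|---|
| Reconstruction, dimension $r$ (Theorem 4.1) | $\min\{1,r\,\varepsilon(1/n)\}$ | $\min\{1,r/(nm)\}$ | $m\le n^{(1-\rho)/\rho}$ |
| Classification, $M$ hypotheses (Theorem 4.6) | $\varepsilon(\log M/n)$ | $\log M/(nm)$ | $m\le (n/\log M)^{(1-\rho)/\rho}$ |

## 2 Related work

**Generalization with Dependent Views.** Wen et al. (2025) extend the information bottleneck bounds of Kawaguchi et al. (2023) to the multi-view representations of Kleinman et al. (2023) and Zhang et al. (2024). They give no lower bounds. Dependency-graph methods (Janson, 2004) count the $m$ views of a sample as one observation. Dagan et al. (2019) need Dobrushin's condition, which our model need not satisfy.

Ziemann and Tu (2022) show that realizable regression on dependent data can attain the independent rate after a burn-in. The closest learning result is that of Tu, Frostig and Soltanolkotabi (2024). For linear regression on independent trajectories, they obtain the independent rate under a small-ball condition, once the number of trajectories is at least of the order of the dimension. Their responses are noisy, so the problems differ. In our noiseless setting no small-ball condition is needed, and a fractional power of the dimension suffices.

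**Noise Stability and Random Ranks.** Borell (1985) proved that half-spaces maximize Gaussian noise stability. Isaksson and Mossel (2012) extended this to $m$ exchangeable vectors, and Neeman (2014) to more general correlations. Our interpolation follows the semigroup and martingale proofs of Mossel and Neeman (2015) and Eldan (2015).

For independent samples from a matroid, the expected rank is studied through the correlation gap (Husić et al., 2022). The mass outside the span is controlled by the sampling lemma of Karger, Klein and Tarjan (1995) and Karger (1998). We use the classical principal partition (Fujishige, 1980), which Soto (2013) applied to the matroid secretary problem. To our knowledge, a Borell inequality for matroid rank is new.

## 3 Preliminaries

Logarithms are natural, and $\Phi$ and $\varphi$ are the standard normal distribution function and density. For a discrete variable $h$ and $\lambda\in(0,1]$, the Rényi entropy is $H_{1-\lambda}(h)=\lambda^{-1}\log\sum_a\mathbb P(h=a)^{1-\lambda}$, summed over the support. Subscripts on $\asymp$ and $O$ list the parameters on which constants depend.

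**Multi-view Data.** Let $Y$ be a label with finitely many values and smallest class probability $p_{\min}$. Let $W,G^{(1)},\dots,G^{(m)}$ be standard Gaussian vectors in $\mathbb R^d$, independent of each other and of $Y$. For $\rho\in[0,1)$, a sample consists of $Y$ and the views

$$
X^{(j)}=\theta\big(Y,V^{(j)}\big),\qquad V^{(j)}=\sqrt\rho\,W+\sqrt{1-\rho}\,G^{(j)},\qquad j\in[m].
$$

The learner receives $n$ independent samples. The case $\rho=0$ gives independent nuisance variables, as in Wen et al. (2025).

**Generalization Error.** A hypothesis $h$ consists of encoders $\phi^{(1)},\dots,\phi^{(m)}$ and a decoder $\psi$. Its risk $L(h)$ is the expected loss of $\psi\circ\phi^{(j)}(X^{(j)})$, averaged over $j$. Its empirical risk is $\widehat L(h)$. It *interpolates* if $\widehat L(h)=0$, and then its generalization error equals $L(h)$.

In *reconstruction* there is no label, so $p_{\min}=1$. The views lie in the unit ball of an unknown $r$-dimensional subspace of $\mathbb R^D$, where $D\ge2r$. The encoders are arbitrary maps into $\mathbb R^r$, the decoder is linear, and the loss is squared error. We write $\mathcal R_{rec}$ for the minimax expected risk.

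In *classification*, $Y$ is uniform on $\{\pm1\}$ and the loss is zero-one. The learner knows a class of $M\ge2$ classifiers, one of which has risk zero, and may output any predictor. We write $\mathcal R_{cls}$ for the minimax expected risk of the worst such class.

**Presumption.** The dimension $d$ is arbitrary. The generator $\theta$ is any measurable map, is unknown to the learner, and may use fresh independent randomness for each view. This randomness lets the model cover any coordinatewise correlations in $[0,\rho]$. Minimax risks take the supremum over $d$ and $\theta$.

**Definition 3.1.** Let $\xi_1,\dots,\xi_m$ be jointly Gaussian, each standard, with pairwise correlation $\rho$. Set

$$
F(u)=F_{m,\rho}(u)=\mathbb P\Big(\min_{j}\xi_j\le\Phi^{-1}(u)\Big),\qquad \varepsilon=F^{-1},
$$

with $\varepsilon(p)=1$ for $p\ge1$.

Thus $F(u)$ is the probability that some nuisance vector of a sample falls in a given half-space of measure $u$. Since $u\le F(u)\le mu$, we have $p/m\le\varepsilon(p)\le p$ for $p\le1$.

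**Proposition 3.2.** *Fix $\rho\in(0,1)$ and let $\beta_*=(1-\rho)/\rho$.*

*(a) If $N\ge1$ and $m\le N^{\beta_*}$, then $\varepsilon(1/N)\asymp_\rho 1/(Nm)$.*

*(b) If $m=N^{\beta+o(1)}$ with $\beta>\beta_*$, then $\varepsilon(1/N)=N^{-\alpha+o(1)}$ as $N\to\infty$, where*

$$
\alpha=\Big(\sqrt\rho+\sqrt{(1-\rho)\beta}\Big)^2<1+\beta .
$$

For example, at $\rho=1/2$, the choice $m=N$ gives order $N^{-2}$, whereas $m=N^9$ gives only $N^{-8+o(1)}$. This transition is the known one for the ground state of Derrida's (1985) two-level random energy model.

## 4 Minimax Bounds for Multi-view Learning

We treat reconstruction first, then classification, and finally the high-probability bound. All proofs are in the Appendix.

### 4.1 Minimax Bounds for Multi-view Reconstruction

**Theorem 4.1.** *Let $n\ge4$, $m\le n^\beta$ and $\kappa=4(1+\beta)$. For all $r\geq 1$ and $\rho\in[0,1)$,*

$$
\frac1{8e}\min\{1,\ r\,\varepsilon(1/n)\}\ \le\ \mathcal R_{rec}\ \le\ \min\{1,\ \kappa^\kappa\, r\,\varepsilon(1/n)\}.
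$$

*The upper bound holds for orthogonal projection onto the span of the training views.*

**Remark 4.2.** For $\rho>0$, Proposition 3.2 gives $\mathcal R_{rec}\asymp_\rho\min\{1,r/(nm)\}$ whenever $m\le n^{\beta_*}$. Hence $Kr^\rho$ samples with $r^{1-\rho}$ views each give risk $O_\rho(1/K)$. The exponent is optimal: with $r^a$ samples, $0<a<\rho$, and $r^{1+o(1)}$ views in total, the risk is bounded away from zero.

The upper bound rests on an inequality for ranks. Let $\operatorname{rk}$ be the rank function of a matroid of rank $r$ on a finite set $\Omega$, such as the dimension of the span over any field. For nonnegative weights $\mu$ on $\Omega$, there are unique numbers $\sigma_1\ge\dots\ge\sigma_r\ge0$, the *principal densities*, with

$$
g_\mu(v):=\min_{A\subseteq\Omega}\big\{\mu(\Omega\setminus A)+v\operatorname{rk}(A)\big\}=\sum_{k=1}^r\min\{\sigma_k,v\}\qquad(v\ge0). \tag{2}
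$$

If $\mu$ is a probability measure with $\mu(A)\le\operatorname{rk}(A)/r$ for all $A$, then every $\sigma_k$ equals $1/r$.

**Theorem 4.3 (Borell inequality for matroids).** *Let the views $X^{(j)}=\theta(V^{(j)})$ take values in a finite matroid. Let $\sigma_1,\dots,\sigma_r$ be the principal densities of the law of one view. Then*

$$
\mathbb E\operatorname{rk}\big\{X^{(1)},\dots,X^{(m)}\big\}\ \ge\ \sum_{k=1}^rF(\sigma_k).
$$

**Remark 4.4.** For $r=1$ this is the theorem of Isaksson and Mossel (2012) for equal sets, with equality for half-spaces. For general $r$, the generator in Appendix D.4 attains it up to a factor $(1-u)^{r-1}$, which tends to one as its parameter $u$ tends to zero.

The difficulty in higher rank is that the subspace capturing the views may depend on $W$, whereas Borell's theorem concerns a fixed set. The rank-one inequality and a leave-one-sample-out argument give only $\mathbb E F(L)\le r/(n+1)$, which is vacuous for $n<r$.

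**Theorem 4.5 (Sampling lemma for correlated views).** *Let $v_0=1$, and let $v_k\in(0,v_{k-1})$ be the unique solution of*

$$
v_k=v_{k-1}\big(1-F(v_k)\big).
$$

*Suppose the views $\theta(V^{(j)})$ lie in a finite matroid of rank $r$, or in a real vector space of dimension $r$. Then a view of a fresh sample lies outside the span of the $nm$ training views with probability at most $r v_n$.*

This holds for all $n$ and $m$. For $m=1$ it gives $v_n=1/(n+1)$, the classical bound.

### 4.2 Minimax Bounds for Multi-view Classification Tasks

**Theorem 4.6.** *Let $\rho\in(0,1)$.*

*(a) If $N=n/\log M\ge4$ and $m\le N^\beta$, then $\mathcal R_{cls}\asymp_{\rho,\beta}\varepsilon(\log M/n)$.*

*(b) If $n\le\dfrac{\rho\log M}{3\log(1+m)}$, then $\mathcal R_{cls}\ge1/16$.*

*Both lower bounds hold for the class of coordinate functions on $\{\pm1\}^M$.*

**Remark 4.7.** The proof gives a counterexample to (1) for every $\rho>0$. Take $M=2$ and $m=\lfloor n^\beta\rfloor$ with $\beta>\beta_*$. In the instance of Appendix E.2, let the second coordinate be correct, and let the learner return the first coordinate that interpolates. With probability at least $1/4$ its risk is $u/2$, where $u=n^{-\alpha+o(1)}$.

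Take $C$ constant and let $U^{(j)}$ be the selected coordinate. Then $H_{1-\lambda}(\phi)\le\log2$ and $H(U^{(j)}\mid Y)=O(u\log(1/u))$ for either selection. The right side of (1) is therefore $O(u\log(1/u)/n)+\widetilde O(n^{-1-\beta})=o(u)$.

Together, Theorems 4.5 and 4.6 show that neither cardinality nor VC dimension determines how many multi-view samples a class needs.

**Corollary 4.8.** *Let $\rho\in(0,1)$, $r\ge2$ and $m=\lfloor r^{1-\rho}\rfloor$. The parities on $\mathbb F_2^r$ and the coordinate functions on $\{\pm1\}^{2^r}$ both have $2^r$ members and VC dimension $r$. To reach worst-case expected risk $1/100$, the first class needs only $O_\rho(r^\rho)$ samples, while the second needs $\Omega_\rho(r/\log r)$.*

### 4.3 Fast-rate Generalization Bound

The next bound replaces (1) under correlation. The hypothesis $h$ includes every learned component.

**Theorem 4.9.** *Let the loss take values in $[0,1]$, and let $h$ be the output of any learner with countable range. For $\lambda\in(0,1]$ and $\delta\in(0,1)$, with probability at least $1-\delta$, either $\widehat L(h)>0$ or*

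$$
L(h)\ \le\ \varepsilon\!\left(\frac{H_{1-\lambda}(h)+\lambda^{-1}\log(1/\delta)}{p_{\min}\,n}\right).
$$

**Remark 4.10.** This bound uses only the rank-one inequality. By Theorem 4.6, $\varepsilon$ cannot be replaced by a function of smaller order.

The gain from correlated views is specific to small risks. If a fixed hypothesis errs exactly when $V_1^{(j)}>0$, the losses of two views have covariance $\arcsin(\rho)/(2\pi)$. Its generalization gap then has variance at least $\rho/(2\pi n)$ for every $m$. So the square-root rate $1/\sqrt{nm}$ stops at $m$ of order $1/\rho$, while the fast rate persists for polynomially many views.

## 5 Conclusion

With correlated Gaussian nuisance variables, the $1/(nm)$ rate holds up to a polynomial number of views, with threshold exponent $(1-\rho)/\rho$. For general classifiers this exponent applies to $n/\log M$. For linear reconstruction it applies to $n$ itself, because Borell's inequality extends to ranks. Our bounds match for polynomially many views and assume that exact interpolation is possible. We leave open whether Theorem 4.1 extends to data that are only approximately low-dimensional.

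## References

- Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30.
- Borell, C. (1985). Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete* 70.
- Boucheron, S., Lugosi, G., Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Dagan, Y., Daskalakis, C., Dikkala, N., Jayanti, S. (2019). Learning from weakly dependent data under Dobrushin's condition. arXiv:1906.09247.
- Derrida, B. (1985). A generalization of the random energy model which includes correlations between energies. *J. Physique Lett.* 46.
- Eldan, R. (2015). A two-sided estimate for the Gaussian noise stability deficit. *Invent. Math.* 201.
- Fujishige, S. (1980). Lexicographically optimal base of a polymatroid with respect to a weight vector. *Math. Oper. Res.* 5.
- Husić, E., Koh, Z. K., Loho, G., Végh, L. A. (2022). On the correlation gap of matroids. arXiv:2209.09896.
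- Isaksson, M., Mossel, E. (2012). Maximally stable Gaussian partitions with discrete applications. *Israel J. Math.* 189.
- Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures Algorithms* 24.
- Karger, D. R. (1998). Random sampling and greedy sparsification for matroid optimization problems. *Math. Program.* 82.
- Karger, D. R., Klein, P. N., Tarjan, R. E. (1995). A randomized linear-time algorithm to find minimum spanning trees. *J. ACM* 42.
- Kawaguchi, K., Deng, Z., Ji, X., Huang, J. (2023). How does information bottleneck help deep learning? *ICML*.
- Kleinman, M., Achille, A., Soatto, S., Kao, J. C. (2023). Gács–Körner common information variational autoencoder. *NeurIPS*.
- Mossel, E., Neeman, J. (2015). Robust optimality of Gaussian noise stability. *J. Eur. Math. Soc.* 17.
- Neeman, J. (2014). A multidimensional version of noise stability. *Electron. Commun. Probab.* 19.
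- Soto, J. A. (2013). Matroid secretary problem in the random-assignment model. *SIAM J. Comput.* 42.
- Tu, S., Frostig, R., Soltanolkotabi, M. (2024). Learning from many trajectories. *JMLR* 25. arXiv:2203.17193.
- Wen, W., Gong, T., Dong, Y., Zhang, W., Yu, S. (2025). Towards the generalization of multi-view learning: An information-theoretical analysis. arXiv:2501.16768.
- Zhang, Q., Lu, M., Yu, S., Xin, J., Chen, B. (2024). Discovering common information in multi-view data. arXiv:2406.15043.
- Ziemann, I., Tu, S. (2022). Learning with little mixing. *NeurIPS*.

# Appendix

## A Notations

The variables $Z,Z_1,Z_2,\dots$ are independent standard normals, and $G$ is standard Gaussian in $\mathbb R^d$. We write $J(u)=\varphi(\Phi^{-1}(u))$, $x_+=\max\{x,0\}$ and $\mathcal L=\partial_t+\frac12\Delta$. A *loop* of a matroid is an element of rank zero. *Contracting* a set $T$ gives the matroid with rank function $A\mapsto\operatorname{rk}(A\cup T)-\operatorname{rk}(T)$.

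## B Additional Lemmas

The following facts are standard (Boucheron et al., 2013). Part (c) is the Gaussian isoperimetric inequality (Borell, 1975).

**Lemma B.1.** *Let $z,s\ge0$ and $0<u\le1/2$.*

*(a) $\Phi$ is log-concave, $\frac14e^{-z^2}\le\Phi(-z)\le\frac12e^{-z^2/2}$, and $\Phi(-z-s)\le e^{-zs}\Phi(-z)$.*

*(b) $u\sqrt{\frac12\log(1/u)}\le J(u)\le u\sqrt{2\log(1/u)}$.*

*(c) If $\Xi$ is a 1-Lipschitz function of a standard Gaussian vector, then $\Phi^{-1}(\mathbb P(\Xi\le a+s))\ge\Phi^{-1}(\mathbb P(\Xi\le a))+s$ for every $a$.*

**Lemma B.2.** *(a) $F$ is an increasing concave bijection of $[0,1]$.*

*(b) If $u\le m^{-1/(1-\rho)}$, then $F(u)\ge mu/(2e)$.*

*(c) If $N\ge4$, $m\le N^\beta$ and $\kappa=4(1+\beta)$, then $\varepsilon(s/N)\le s^\kappa\varepsilon(1/N)$ for all $s\ge1$.*

*Proof.* The case $m=1$ is trivial, so let $m\ge2$.

(a) By symmetry, $F(\Phi(-t))=\mathbb P(\max_j\xi_j\ge t)$. Given $\xi_1=t$, the other variables are distributed as $\rho t+\sqrt{1-\rho}\,(\sqrt\rho Z+Z_j)$. Computing the density of the maximum gives

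$$
F'(\Phi(-t))=m\,\mathbb P\Big(\sqrt\rho\,Z+\max_{2\le j\le m}Z_j<\sqrt{1-\rho}\;t\Big). \tag{3}
$$

This is positive and increasing in $t$, so $F'$ is positive and decreasing.

(b) Write $u=\Phi(-t)$, where $t\ge0$, and let $c=\sqrt{1-\rho}$. We have $\Phi(-t)=e^{-t^2/2}\Lambda(t)$ with $\Lambda(t)=\int_0^\infty e^{-st}\varphi(s)\,ds\le1$. Hölder's inequality gives $\Lambda(ct)\le\Lambda(t)^c\le\Lambda(t)^{c^2}$. Hence $\Phi(-ct)\le u^{1-\rho}\le1/m$. Restricting (3) to $Z\le0$ gives $F'(u)\ge\frac m2(1-1/m)^{m-1}\ge m/(2e)$. By concavity, $F(u)\ge uF'(u)$.

(c) Apply Lemma B.1(c) to $\min_j\xi_j$ and differentiate. This gives $F'(u)J(u)\ge J(F(u))$. For $1/N\le p\le1/2$ we have $N^{-1-\beta}\le\varepsilon(p)\le1/2$, so Lemma B.1(b) yields

$$
\frac{d\log\varepsilon(p)}{d\log p}\le\frac{J(\varepsilon(p))/\varepsilon(p)}{J(p)/p}\le2\sqrt{\frac{(1+\beta)\log N}{\log(1/p)}}.
$$

Integrating from $1/N$ to $p$,

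$$
\log\frac{\varepsilon(p)}{\varepsilon(1/N)}\le4\sqrt{1+\beta}\,\Big(\log N-\sqrt{\log N\,\log(1/p)}\Big)\le\kappa\log(Np).
$$

This proves the claim for $s\le N/2$. If $s>N/2\ge\sqrt N$, then $s^\kappa\varepsilon(1/N)\ge N^{2(1+\beta)}N^{-1-\beta}\ge1$. ∎

*Proof of Proposition 3.2.* (a) The hypothesis gives $1/(Nm)\le m^{-1/(1-\rho)}$, so $\varepsilon(1/(6N))\le1/(Nm)$ by Lemma B.2(b). Lemma B.2(c), applied with $6N$ and $\beta_*$, then gives

$$
\frac1{Nm}\le\varepsilon(1/N)\le\frac{6^{4/\rho}}{Nm}.
$$

(b) Let $\ell=\sqrt{2\log N}$ and $Z^*=\max_{j\le m}Z_j$. Then $F(\Phi(-\tau\ell))=\mathbb P(\sqrt\rho Z+\sqrt{1-\rho}Z^*\ge\tau\ell)$. For fixed $x,y\ge0$,

$$
\mathbb P(Z_+\ge x\ell,\ Z^*_+\ge y\ell)=N^{-R(x,y)+o(1)},\qquad R(x,y)=x^2+(y^2-\beta)_+ .
$$

The set $\{R\le1\}$ is given by $x\le1$ and $x^2+y^2\le1+\beta$. Since $\beta>\beta_*$, the function $\sqrt\rho\,x+\sqrt{1-\rho}\,y$ attains its maximum $\sqrt\alpha$ on this set at $(1,\sqrt\beta)$.

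If $0<\tau<\sqrt\alpha$, scaling this point by $\tau/\sqrt\alpha$ gives $R<1$. So $F(\Phi(-\tau\ell))>1/N$ for large $N$. If $\tau>\sqrt\alpha$, the region $\{x,y\ge0:\sqrt\rho\,x+\sqrt{1-\rho}\,y\ge\tau\}$ is covered by finitely many upper quadrants whose corners have $R>1$. So $F(\Phi(-\tau\ell))<1/N$ for large $N$. Finally, $\Phi(-\tau\ell)=N^{-\tau^2+o(1)}$, and $\alpha<1+\beta$ by Cauchy–Schwarz. ∎

## C Proof Sketch

**Step 1.** Split the matroid into layers in which no subset is denser than the layer. This settles the case of independent views.

**Step 2.** Reveal the shared vector $W$ along a Brownian motion. The layers change with the conditional law, but near any point they can be frozen to give a smooth lower bound. Each frozen layer obeys the rank-one inequality, and a maximum principle gives Theorem 4.3.

**Step 3.** Contract one sample at a time, using $g_\mu$ as a potential.

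**Step 4.** For the lower bounds, hide the unknown information in half-spaces of the nuisance space.

## D Proof of Theorems 4.1, 4.3 & 4.5 [Multi-view Reconstruction]

### D.1 Properties of the Principal Partition

In D.1 and D.2, delete all loops and all elements of weight zero. This changes neither $g_\mu$ nor, almost surely, the rank of the views. Any rank lost in the deletion corresponds to densities equal to zero. So we may assume that $\mu$ is positive, with total mass at most one.

For an ordered partition $\Omega_1,\dots,\Omega_s$ of $\Omega$, put $P_i=\Omega_1\cup\dots\cup\Omega_i$ and $P_0=\emptyset$. For $A\subseteq\Omega_i$, define

$$
\operatorname{rk}_i(A)=\operatorname{rk}(A\cup P_{i-1})-\operatorname{rk}(P_{i-1}),\qquad r_i=\operatorname{rk}_i(\Omega_i).
$$

By submodularity, every $A\subseteq\Omega$ satisfies

$$
\operatorname{rk}(A)\ge\sum_i\operatorname{rk}_i(A\cap\Omega_i). \tag{4}
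$$

Call the partition *balanced* for positive weights $\nu$ if, for each $i$, we have $r_i\ge1$ and $\nu(A)\le\frac{\nu(\Omega_i)}{r_i}\operatorname{rk}_i(A)$ for all $A\subseteq\Omega_i$.

**Lemma D.1.** *(a) Some ordered partition is balanced for every $\nu$ in a neighborhood of $\mu$, and its ratios $\mu(\Omega_i)/r_i$, each repeated $r_i$ times, satisfy (2).*

*(b) If a partition is balanced for $\nu$ and $\Psi$ is concave, then*

$$
\sum_k\Psi(\sigma_k(\nu))\ge\sum_ir_i\,\Psi\big(\nu(\Omega_i)/r_i\big).
$$

*(c) Each $\sigma_k(\nu)$ is continuous in $\nu$.*

*Proof.* Take a partition balanced for $\nu$ and a set $A\subseteq\Omega$. Put $a_i=\operatorname{rk}_i(A\cap\Omega_i)\in[0,r_i]$. By (4),

$$
\nu(\Omega\setminus A)+v\operatorname{rk}(A)\ge\sum_i\Big[\frac{\nu(\Omega_i)}{r_i}(r_i-a_i)+va_i\Big].
$$

Consequently,

$$
g_\nu(v)\ge\sum_ir_i\min\{\nu(\Omega_i)/r_i,\ v\}. \tag{5}
$$

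(a) Choose $\Omega_1$ inclusion-minimal among the nonempty maximizers of $\mu(A)/\operatorname{rk}(A)$. As $\mu$ is positive, $\Omega_1$ contains every element that it spans. So contracting it leaves no loops in $\Omega\setminus\Omega_1$, and we repeat the construction there.

By minimality, the balance inequality is strict for every nonempty proper subset of $\Omega_i$. For $\emptyset$ and $\Omega_i$ it is an identity for all weights. Hence the partition stays balanced near $\mu$.

The ratios $\mu(\Omega_i)/r_i$ are nonincreasing, since otherwise $\Omega_i\cup\Omega_{i+1}$ would have had a larger ratio than $\Omega_i$. Taking $A$ to be the union of the layers with ratio at least $v$ gives equality in (5) at $\nu=\mu$. This proves (2). The densities are unique because the right derivative of $g_\mu$ at $v$ counts those exceeding $v$.

(b) Both lists have $r$ entries and sum $\nu(\Omega)$. By (2) and (5), the principal densities are majorized by the ratios of the partition. Karamata's inequality gives the claim.

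(c) We have $\sigma_1+\dots+\sigma_k=\min_{v\ge0}\{kv+\nu(\Omega)-g_\nu(v)\}$. The expression in braces is Lipschitz in $\nu$, uniformly in $v$. ∎

**Lemma D.2.** *Theorem 4.3 holds for $\rho=0$, where $F_{m,0}(u)=1-(1-u)^m$.*

*Proof.* Use the partition of Lemma D.1(a). Fix a layer $\Omega_i$ with ratio $\sigma$, and reveal the independent views in turn. Suppose those seen so far in $\Omega_i$ have $\operatorname{rk}_i$ equal to $a$. Their span within the layer has mass at most $\sigma a$. So the next view increases $a$ with probability at least $\sigma(r_i-a)$. After $m$ views, $\mathbb E[r_i-a]\le r_i(1-\sigma)^m$. Sum over the layers using (4). ∎

### D.2 Completing the Proof of Theorem 4.3

Let $\rho>0$. For $t\in[0,\rho]$, put $\Psi_t=F_{m,(\rho-t)/(1-t)}$. Each $\Psi_t$ is concave by Lemma B.2(a), with $\Psi_0=F$ and $\Psi_\rho=F_{m,0}$.

**Lemma D.3.** *Let $f:\mathbb R^d\to[0,1]$ be measurable, and neither almost everywhere $0$ nor almost everywhere $1$. Let $u(t,w)=\mathbb Ef(w+\sqrt{1-t}\,G)$. Then $\Psi_t(u(t,w))$ is smooth for $t<\rho$, and $\mathcal L[\Psi_t(u)]\ge0$.*

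*Proof.* Conditioning on the shared Gaussian factor in Definition 3.1 gives

$$
\Psi_t\Big(\Phi\Big(\frac x{\sqrt{1-t}}\Big)\Big)=\mathbb E\,\Psi_\rho\Big(\Phi\Big(\frac{x+\sqrt{\rho-t}\,Z}{\sqrt{1-\rho}}\Big)\Big).
$$

Thus $\Psi$ is smooth on $[0,\rho)\times(0,1)$ and continuous up to $t=\rho$. Both the right side and $\Phi(x/\sqrt{1-t})$ are annihilated by $\partial_t+\frac12\partial_x^2$. The chain rule therefore gives

$$
\partial_t\Psi_t(u)+\frac{J(u)^2}{2(1-t)}\Psi_t''(u)=0\qquad(0<u<1).
$$

The function $u(t,w)$ satisfies $\mathcal Lu=0$ and $\nabla u=(1-t)^{-1/2}\,\mathbb E[G\,f(w+\sqrt{1-t}\,G)]$. Among $[0,1]$-valued functions of $G$ with mean $u$, the indicator of a half-space maximizes the first moment in a given unit direction, with value $J(u)$. Hence $|\nabla u|^2\le J(u)^2/(1-t)$. As $\Psi_t''\le0$,

$$
\mathcal L[\Psi_t(u)]=\tfrac12\Psi_t''(u)\Big(|\nabla u|^2-\frac{J(u)^2}{1-t}\Big)\ge0.\qquad∎
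$$

Theorem 4.3 is trivial if $r=0$, or if $r=1$ and $\mu(\Omega)=1$. Exclude these cases. For $x\in\Omega$, define

$$
\mu_{t,w}(x)=\mathbb P\big(\theta(w+\sqrt{1-t}\,G)=x\big).
$$

These weights are positive and continuous on $[0,\rho]\times\mathbb R^d$, their principal densities lie in $(0,1)$, and $\mu_{0,0}=\mu$. Set

$$
\Gamma(t,w)=\sum_k\Psi_t\big(\sigma_k(\mu_{t,w})\big),\qquad \overline\Gamma(t,w)=\mathbb E\,\Gamma(\rho,w+\sqrt{\rho-t}\,G).
$$

Both functions are bounded and continuous, and they agree at $t=\rho$. For $t<\rho$, the function $\overline\Gamma$ is smooth with $\mathcal L\overline\Gamma=0$.

Given $W$, the views are independent with weights $\mu_{\rho,\sqrt\rho W}$. By Lemma D.2, their expected rank is at least $\overline\Gamma(0,0)$. Since $\Gamma(0,0)=\sum_kF(\sigma_k)$, it remains to prove $\Gamma(0,0)\le\overline\Gamma(0,0)$.

For $\eta>0$, the function

$$
Q=\Gamma-\overline\Gamma-\eta\big(|w|^2+(d+1)(\rho-t)\big)
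$$

attains its maximum on $[0,\rho]\times\mathbb R^d$ at some point $(t_0,w_0)$. Suppose $t_0<\rho$. Take the partition of Lemma D.1(a) for $\mu_{t_0,w_0}$, keep it fixed, and put

$$
\Gamma_0(t,w)=\sum_ir_i\,\Psi_t\big(\mu_{t,w}(\Omega_i)/r_i\big).
$$

By Lemma D.1(a) and (b), $\Gamma_0\le\Gamma$ near $(t_0,w_0)$, with equality at that point. Because $r_i\ge1$, each function $f_i(v)=\mathbb P(\theta(v)\in\Omega_i)/r_i$ takes values in $[0,1]$. Having excluded the trivial cases, we may apply Lemma D.3 to each $f_i$, and obtain $\mathcal L\Gamma_0\ge0$.

Let $Q_0$ be $Q$ with $\Gamma$ replaced by $\Gamma_0$. Then $Q_0$ is smooth and has a local maximum at $(t_0,w_0)$, one-sided in time if $t_0=0$. There $\partial_tQ_0\le0$ and $\Delta Q_0\le0$. This contradicts $\mathcal LQ_0=\mathcal L\Gamma_0+\eta>0$.

Hence $t_0=\rho$, and so $Q\le0$ everywhere. Evaluating at $(0,0)$ and letting $\eta\to0$ completes the proof. ∎

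### D.3 Completing the Proof of Theorem 4.5

**Finite matroids.** Let $\mu$ be the law of one view, and let $g^T$ denote the function in (2) after contracting $T$. Then $g^T(1)$ is the mass outside the span of $T$. Indeed, taking $A$ to be that span gives this value, and any $A$ not contained in the span costs at least one.

Let $T$ be the set of views of one sample, and suppose $v'=v(1-F(v'))>0$. We claim that

$$
\mathbb E\,g^T(v)\le g^{\emptyset}(v'). \tag{6}
$$

Let $A$ attain $g^\emptyset(v')$. Its optimality implies

$$
\min_{B\subseteq A}\{\mu(A\setminus B)+v'\operatorname{rk}(B)\}=v'\operatorname{rk}(A).
$$

So all $\operatorname{rk}(A)$ principal densities of the matroid $B\mapsto\operatorname{rk}(B\cap A)$ are at least $v'$. Theorem 4.3 gives $\mathbb E\operatorname{rk}(T\cap A)\ge\operatorname{rk}(A)F(v')$. By submodularity, $\operatorname{rk}(A\cup T)-\operatorname{rk}(T)\le\operatorname{rk}(A)-\operatorname{rk}(A\cap T)$. Therefore

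$$
\mathbb E\,g^T(v)\le\mu(\Omega\setminus A)+v\operatorname{rk}(A)\big(1-F(v')\big)=g^\emptyset(v'),
$$

which is (6).

Let $T_i$ consist of the views of the first $i$ samples. Apply (6), conditionally on $T_{i-1}$, to the matroid with $T_{i-1}$ contracted. This gives

$$
\mathbb E\,g^{T_n}(v_0)\le\mathbb E\,g^{T_{n-1}}(v_1)\le\dots\le g^\emptyset(v_n)\le rv_n.
$$

**Real vectors.** Consider the $q=nm+1$ training and test views. Since $\rho<1$, their nuisance vectors have a joint density with respect to the product Gaussian measure. Partition $\mathbb R^d$ into finitely many cells of positive measure. Resample each nuisance vector independently from the Gaussian measure conditioned on its cell. This replaces the density by its conditional expectation given the cells. By martingale convergence, the change in total variation tends to zero along refining partitions that generate the Borel sets.

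Next, draw in advance, for each cell, $K$ independent copies of $\theta(G)$ conditioned on $G$ lying in that cell. Let a new generator return a uniformly chosen copy from the cell of its input. Given the copies, it has finite range of rank at most $r$, so the bound $rv_n$ applies.

Two views choose the same copy with probability at most $q^2/K$. Hence, averaged over the copies, the law of the views is within $q^2/K$ in total variation of their law after resampling. Let $K\to\infty$ and then refine the partition. ∎

### D.4 Completing the Proof of Theorem 4.1

**Upper bound.** We show by induction that

$$
v_k\le a_k:=(\kappa n/k)^\kappa\,\varepsilon(1/n)\qquad(1\le k\le n). \tag{7}
$$

Lemma B.2(c) gives $a_k\ge\varepsilon(\kappa/k)$. For $k\le\kappa$ this means $a_k\ge1$, so (7) holds. Let $k>\kappa$ and suppose $v_k>a_k$. Then $F(v_k)\ge\kappa/k$, and Bernoulli's inequality gives

$$
v_k\le a_{k-1}(1-\kappa/k)\le a_{k-1}(1-1/k)^\kappa=a_k,
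$$

a contradiction.

Projection onto the span of the training views has loss zero on that span and loss at most one elsewhere. Theorem 4.5 and (7) with $k=n$ give the upper bound.

**Lower bound.** Let $d=r$ and $u=\min\{1/r,\varepsilon(1/n)\}$. Draw $z_1,\dots,z_r$ independently and uniformly from the unit sphere of $\mathbb R^D$. For $w\in\mathbb R^r$, set $\theta(w)=z_k$ if $k$ is the only index with $w_k\le\Phi^{-1}(u)$. Set $\theta(w)=0$ if there is no such index or more than one.

A view equals $z_k$ with probability $u(1-u)^{r-1}\ge u/e$. The vector $z_k$ is absent from the training data with probability at least

$$
(1-F(u))^n\ge(1-1/n)^n\ge1/4.
$$

This event depends only on the nuisance variables, and given it the learned decoder is independent of $z_k$. The decoder's range has dimension at most $r$, so its expected squared distance from $z_k$ is at least $1-r/D\ge1/2$. Summing over $k$ shows that the Bayes risk is at least $ru/(8e)$. ∎

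## E Proof of Theorem 4.6 & Corollary 4.8 [Multi-view Classification]

### E.1 Two Gaussian Estimates

**Lemma E.1.** *For $0\le b\le m$, we have $p_b:=\mathbb P(\xi_1>0,\dots,\xi_b>0)\ge(1+b)^{-3/\rho}$.*

*Proof.* The case $b=0$ is trivial. For $b\ge1$, write $\xi_j=\sqrt\rho Z+\sqrt{1-\rho}Z_j$ and let $z=\sqrt{2\beta_*\log b}$. Given $Z\ge z$, each $\xi_j$ is nonpositive with probability at most $\Phi(-z/\sqrt{\beta_*})\le1/(2b)$. Therefore

$$
p_b\ge\tfrac12\Phi(-z)\ge\tfrac18b^{-2\beta_*}\ge(1+b)^{-3-2\beta_*},
$$

and $3+2\beta_*\le3/\rho$. ∎

**Lemma E.2.** *Let $N\ge64$, $m\le N^\beta$ and $u=\varepsilon(1/N)$. Let $B$ count the indices $j$ with $\xi_j\le\Phi^{-1}(u)$. Then $\mathbb E\log(1+B)\le C_0/N$, where $C_0=2+4\sqrt{\beta/\beta_*}$.*

*Proof.* The case $m=1$ is immediate, so let $m\ge2$. Write $\xi_j=-\sqrt\rho Z+\sqrt{1-\rho}Z_j$. Given $Z=z$, the count $B$ is binomial with mean

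$$
b(z)=m\,\Phi\Big(\frac{\Phi^{-1}(u)+\sqrt\rho\,z}{\sqrt{1-\rho}}\Big).
$$

Since $1/N=\mathbb P(B\ge1)\ge\mathbb E[1-e^{-b(Z)}]$, we have $\mathbb E\min\{1,b(Z)\}\le2/N$.

Define $z_0$ by $b(z_0)=1$. Then $\Phi(-z_0)\le2/N$. So $z_0>0$, and Lemma B.1(a) gives $z_0^2\ge\log(N/8)\ge\frac12\log N$. The function $\log b$ is concave, and its slope at $z_0$ is

$$
mJ(1/m)/\sqrt{\beta_*}\le\sqrt{2\log m/\beta_*}\le2z_0\sqrt{\beta/\beta_*}.
$$

It follows that

$$
\log(1+b(z))\le\min\{1,b(z)\}+2\sqrt{\beta/\beta_*}\;z_0(z-z_0)_+ .
$$

By Lemma B.1(a), $z_0\,\mathbb E(Z-z_0)_+\le\Phi(-z_0)\le2/N$. Jensen's inequality, applied given $Z$, completes the proof. ∎

### E.2 Completing the Proof of Theorem 4.6

**The instance.** Fix $u\in(0,1]$ and draw $k^*$ uniformly from $[M]$. Index the nuisance coordinates by $0,1,\dots,M$. Call a view *ambiguous* if $V_0^{(j)}\le\Phi^{-1}(u)$. For $k\in[M]$, define

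$$
X^{(j)}_k=\begin{cases}Y\operatorname{sign}(V^{(j)}_k)&\text{if the view is ambiguous and }k\ne k^*,\\ Y&\text{otherwise.}\end{cases}
$$

Coordinate $k^*$ has risk zero, and every other coordinate has risk $u/2$.

Tell the learner which views are ambiguous, and let $B_i$ be their number in sample $i$. The *pattern* of coordinate $k$ is the list of signs $YX_k^{(j)}$ over all ambiguous training views. Condition on the labels, on which views are ambiguous, and on $k^*$. The pattern of $k^*$ is all positive. The other patterns are independent, with a common law $\Pi$ that does not depend on $k^*$. Each is all positive with probability $q=\prod_ip_{B_i}$.

Let $\mathcal S$ be the set of coordinates whose pattern is all positive. The likelihood of $k^*=k$ is

$$
\mathbf 1\{k\in\mathcal S\}\;q^{-1}\prod_{l=1}^M\Pi(\text{pattern of }l).
$$

So the posterior of $k^*$ is uniform on $\mathcal S$.

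An ambiguous test view $X$ is uniform on $\{\pm1\}^M$, independently of $k^*$ and of the training data, and its label is $X_{k^*}$. Let $f$ be the fraction of its coordinates in $\mathcal S$ that equal $+1$. Every predictor errs with conditional probability at least $\min\{f,1-f\}\ge f(1-f)$. Given $\mathcal S$, the mean of $f(1-f)$ is $\frac14(1-1/|\mathcal S|)$.

If $q\ge1/M$, then $|\mathcal S|\ge2$ with conditional probability at least $1-(1-1/M)^{M-1}\ge1/2$. Hence every learner has

$$
\mathbb EL\ \ge\ \frac u8\,\mathbb P(|\mathcal S|\ge2)\ \ge\ \frac u{16}\,\mathbb P(q\ge1/M). \tag{8}
$$

**Lower bound in (a).** Let $K=\max\{16,6C_0/\rho\}$ and $u=\varepsilon(1/(KN))$. Lemmas E.1 and E.2 give

$$
\mathbb E\log\frac1q\le\frac{3n}\rho\cdot\frac{C_0}{KN}\le\frac12\log M .
$$

By Markov's inequality, $\mathbb P(q\ge1/M)\ge1/2$. Thus $\mathbb P(|\mathcal S|\ge2)\ge1/4$, and (8) gives $\mathbb EL\ge u/32$. Lemma B.2(c), applied with $KN$, gives $u\ge K^{-\kappa}\varepsilon(1/N)$.

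**Part (b).** Take $u=1$. Then $q=p_m^n\ge(1+m)^{-3n/\rho}\ge1/M$, and (8) gives $1/16$.

**Upper bound in (a).** Return any interpolating member of the class. Apply Theorem 4.9, proved in Appendix F, with $\lambda=1$ and $\delta=e^{-s}$. By Lemma B.2(c), with probability at least $1-e^{-s}$,

$$
L\le\varepsilon\Big(\frac{2(\log M+s)}n\Big)\le(2+3s)^\kappa\,\varepsilon(1/N).
$$

Integrating this tail bound gives $\mathbb EL=O_\beta(\varepsilon(1/N))$. ∎

### E.3 Completing the Proof of Corollary 4.8

The lower bound is Theorem 4.6(b) with $M=2^r$.

For the upper bound, let $n\ge\max\{4,r^\rho\}$, so that $m\le n^{\beta_*}$, and put $\kappa=4/\rho$. An interpolating parity is correct on the $\mathbb F_2$-span of the training views. By Hoeffding's inequality, at least $n/4$ training samples share the label of the test sample, except with probability $e^{-n/8}$. Condition on the labels, and apply Theorem 4.5 and (7) to those samples. By Proposition 3.2(a),

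$$
\mathbb EL\le(4\kappa)^\kappa r\,\varepsilon(1/n)+e^{-n/8}=O_\rho(r^\rho/n).\qquad∎
$$

## F Proof of Theorem 4.9 [Fast-rate Generalization Bound]

Fix a hypothesis $a$. Let $f_j(y,v)$ be the probability that view $j$ has positive loss, given $Y=y$ and $V^{(j)}=v$. Put $\bar f=\frac1m\sum_jf_j$. Since the loss is at most one, some label $y$ has $\mathbb E\bar f(y,G)\ge L(a)$.

Given $Y=y$ and $W$, the views are independent. By the arithmetic–geometric mean inequality, they all have loss zero with probability at most

$$
\big(1-\mathbb E[\bar f(y,V^{(1)})\mid W]\big)^m .
$$

Apply Theorem 4.3 in rank one, to the generator that outputs a non-loop with probability $\bar f(y,v)$ on input $v$. It shows that the expectation of this expression is at most $1-F(L(a))$. A sample therefore has positive loss with probability at least $p_{\min}F(L(a))$, and

$$
\mathbb P\big(\widehat L(a)=0\big)\le\exp\big(-n\,p_{\min}F(L(a))\big).
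$$

Let $p$ be the argument of $\varepsilon$ in the theorem. The claim is trivial if $p\ge1$. Otherwise put $q=e^{-np_{\min}p}$. Every $a$ with $L(a)>\varepsilon(p)$ interpolates with probability at most $q$. Hence

$$
\mathbb P\big(\widehat L(h)=0,\ L(h)>\varepsilon(p)\big)\le\sum_a\min\{\mathbb P(h=a),q\}\le q^\lambda\sum_a\mathbb P(h=a)^{1-\lambda}=q^\lambda e^{\lambda H_{1-\lambda}(h)}=\delta.\qquad∎
$$
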